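# Data and parameter dimension reduction for Bayesian models without logarithmic Sobolev inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the posterior error caused by projecting both the parameters and the data of a Bayesian model. For general likelihoods, the known bound in terms of mixed derivatives of the log-likelihood requires logarithmic Sobolev inequalities for the joint distribution. It therefore excludes all tails heavier than Gaussian. We prove a bound on the same expected Kullback–Leibler error that needs only Poincaré inequalities, which may be weighted. Its numerical constant is 1/2, and this is optimal. It covers models with exponential and polynomial tails. Under the original hypothesis we also obtain the optimal constant. The main tool is to reveal the parameter one fair bit at a time, since the information in such a bit is controlled by a variance.

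## 1 Introduction

Inferring parameters $X\in\mathbb R^d$ from data $Y\in\mathbb R^m$ is expensive when $d$ and $m$ are large. One remedy is to replace them by projections $X_r=U_r^TX$ and $Y_s=V_s^TY$, and to use the approximate posterior

$$\pi^*_{X|Y}(x|y)\propto\pi_{Y_s|X_r}(y_s|x_r)\,\pi_X(x).$$

We measure its accuracy by the expected Kullback–Leibler (KL) divergence $\mathcal E=\mathbb E[D_{\rm KL}(\pi_{X|Y}\|\pi^*_{X|Y})]$.

When only the parameter is reduced, Zahm et al. (2022) and Cui and Zahm (2021) bound the KL error using a logarithmic Sobolev inequality for the prior. Li et al. (2024) sharpen these bounds for Gaussian priors. Under a Poincaré inequality, Cui and Tong (2022) and Li et al. (2023) control weaker divergences, such as the Hellinger distance.

Joint reduction was analyzed by Baptista, Marzouk and Zahm (2022), cited below as BMZ. Let $M=\nabla_X\nabla_Y\log\pi_{Y|X}\in\mathbb R^{m\times d}$, $H_X=\mathbb E[M^TM]$ and $H_Y=\mathbb E[MM^T]$. Their main theorem is

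$$\mathcal E\le\overline C^{\,2}B,\qquad B=\operatorname{Trace}(U_\perp^TH_XU_\perp)+\operatorname{Trace}(V_\perp^TH_YV_\perp).\tag{1}$$

Here $U_\perp,V_\perp$ span the discarded directions. The constant $\overline C$ bounds the log-Sobolev constants of $\pi_{X,Y}$ and of its conditionals on all affine subspaces.

For additive Gaussian noise, Chen et al. (2024) replace this hypothesis by a subspace Poincaré inequality for the prior. They also replace $B$ by the smaller quantity $\mathbb E\delta$, where

$$\delta=\|M\|_F^2-\|V_s^TMU_r\|_F^2 .$$

The joint log-Sobolev hypothesis is still used in the data reduction of Bouillon and Dunbar (2026). Doumbouya et al. (2026) avoid it by using covariance and Fisher information matrices. For non-Gaussian noise, however, their error bound can be positive even when the discarded data are independent of everything else.

Our main result applies to general likelihoods and reads

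$$\mathcal E\le\tfrac12\,\mathbb E[\kappa_X\kappa_Y\,\delta],$$

where $\kappa_X$ and $\kappa_Y$ are Poincaré constants or weights of certain posterior and predictive laws. We also show that the hypothesis of BMZ gives $\mathcal E\le\frac12\overline C^{\,2}\mathbb E\delta$. Finally, $\overline C$ in (1) can be replaced by its Poincaré analogue. The price is a dimension-free factor if the score is Lipschitz, or a logarithmic factor if the one-dimensional conditional densities are bounded.

Section 2 states these results and gives examples. Section 3 proves them. Section 4 shows that the constant is optimal, and that the prior-only hypothesis of Chen et al. does not suffice beyond additive Gaussian noise.

## 2 Reducing parameter and data dimensions

Throughout, the joint density $\pi=\pi_{X,Y}$ is positive and $C^2$ on $\mathbb R^{d+m}$, with $\mathbb E\|\nabla\log\pi\|^2<\infty$. Fix orthogonal matrices $U=[U_r,U_\perp]$ and $V=[V_s,V_\perp]$, and put $X_\perp=U_\perp^TX$ and $Y_\perp=V_\perp^TY$.

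Coordinates $x^i,y^j$ and partial derivatives always refer to the bases $U$ and $V$. We write $x^{<i}=(x^1,\dots,x^{i-1})$. In these coordinates,

$$\delta=\sum_{(i,j):\ i>r\text{ or }j>s}(\partial_{x^i}\partial_{y^j}\log\pi)^2 .$$

The quantity $B$ counts the terms with both $i>r$ and $j>s$ twice, so $\mathbb E\delta\le B\le2\,\mathbb E\delta$.

### 2.1 Gradient-based bounds from Poincaré inequalities

**Definition 1** (Poincaré inequality). A law with a density on an affine space satisfies the *Poincaré inequality with weight* $w$ if

$$\operatorname{Var}(f)\le\mathbb E[w\|\nabla f\|^2]$$

for every bounded $f\in W^{1,2}_{\rm loc}$ on that space. The smallest constant weight is the *Poincaré constant*. The *log-Sobolev constant* is the smallest $C$ with $\operatorname{Ent}(f^2)\le2C\,\mathbb E\|\nabla f\|^2$ for all such $f$.

Truncation extends these inequalities to unbounded $f$. If the density is locally bounded and $w$ grows at most quadratically, cutoff and mollification show that it suffices to check them on smooth compactly supported functions.

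**Definition 2** (Poincaré weights). A *slab of level* $i\in\{1,\dots,d\}$ is a set

$$S=\{x:\ x^{<i}=\xi,\ x^i\in J\},$$

where $J$ is an open interval, possibly $\mathbb R$. Continuous functions $\kappa_X,\kappa_Y:\mathbb R^{d+m}\to[0,\infty)$ are *Poincaré weights* if every slab satisfies two conditions.

- **(a)** The law of $X$ given $X\in S$ and $Y=y$ satisfies the Poincaré inequality with weight $\kappa_X(\cdot,y)$.
- **(b)** If $i>r$, the law of $Y$ given $X\in S$ satisfies the Poincaré inequality with weight $\kappa_Y^S(y)=\inf_{x\in S}\kappa_Y(x,y)$. If $i\le r$, the same is required of the law of $Y_\perp$ given $X\in S$ and $Y_s=y_s$.

Here and below, a null set of values of the fixed coordinates may be excluded, provided it does not depend on $J$. In the simplest case, $\kappa_X$ and $\kappa_Y$ are uniform bounds on Poincaré constants.

**Theorem 1.** *If $\kappa_X,\kappa_Y$ are Poincaré weights, then*

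$$\mathcal E\le\frac12\,\mathbb E\Big[\kappa_X\kappa_Y\big(\|M\|_F^2-\|V_s^TMU_r\|_F^2\big)\Big].\tag{2}$$

*If $\kappa_Y$ is constant, condition (a) is needed only for the laws of $X|Y$ and $X_\perp|(X_r,Y)$.*

*Proof.* See Section 3. ∎

A slab confines one coordinate to an interval. The next theorem conditions only on exact values, as BMZ do.

**Definition 3** (Sections). Fix the values of a set of coordinates that includes all of $X_r$ or all of $Y_s$. The conditional law of the other coordinates is a *section*. Let $P$ and $C$ be the suprema of the Poincaré and log-Sobolev constants of the sections.

These constants may depend on $U,V,r,s$, and always satisfy $P\le C\le\overline C$.

**Theorem 2.** *Assume $P<\infty$.*

*(i) If $C<\infty$, then $\mathcal E\le\frac12PC\,\mathbb E\delta$.*

*(ii) Suppose each row of $\nabla^2\log\pi$, with its diagonal entry removed, has Euclidean norm at most $L$ everywhere. Then*

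$$\mathcal E\le\tfrac12P^2(1+P^2L^2)\,\mathbb E\delta .$$

*(iii) Suppose the conditional density of each coordinate given all the others is at most $b$. Then*

$$\mathcal E\le(5+\log N)\,P^2B,\qquad N=\max\{d,m\}\cdot\max\{1,b^2P\}^{1/4}.$$

*Proof.* See Section 3. ∎

Part (i) implies (1) with $\overline C^{\,2}/2$ in place of $\overline C^{\,2}$. Theorem 1 and parts (ii) and (iii) also apply when $C=\infty$.

The sufficient condition that BMZ give for $\overline C<\infty$ is that $\pi$ be a bounded perturbation of a *strongly* log-concave density. Poincaré weights exist for a much larger class.

**Proposition 1.** *Let $\pi\propto\Phi^{-\beta}e^{-\Psi}$, where $\Phi$ is positive and convex, $\beta>d+m$, and $\Psi$ is bounded. There is a constant $c$, depending on $\Phi,\beta,\Psi$ and the dimensions, such that $\kappa_X=\kappa_Y=c\,\Phi^2$ are Poincaré weights for all $U,V,r,s$.*

*Proof.* See Appendix A. ∎

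**Example 1** (Exponential and polynomial tails). Every bounded perturbation of a log-concave density $e^{-W}$ is covered, with $\Phi=e^{W/\beta}$. For large $\beta$, the weights have finite moments up to any prescribed order.

Multivariate Student densities are also covered, with $\Phi^2$ quadratic. In that case $P=\infty$. Yet $\|M\|_F=O(\Phi^{-2})$, so the integrand in (2) is bounded.

**Example 2** (Logistic prior and noise). Let $Y=GX+\varepsilon$, where all entries of $X$ and $\varepsilon$ are independent standard logistic variables. The tails are exponential, so $C=\overline C=\infty$. Proposition 1 applies for every matrix $G$.

Suppose further that the absolute row and column sums of $G$ are at most $1/10$, and that $U,V$ are permutation matrices. Then Theorem 2(ii) gives $\mathcal E\le29\,\mathbb E\delta$ in every dimension; see Appendix B.

### 2.2 Constructing $U,V$ from the bound

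Suppose the weights are valid for all $U,V$, as in Proposition 1, and that the weighted diagnostic matrices

$$H_X^\kappa=\mathbb E[\kappa_X\kappa_YM^TM],\qquad H_Y^\kappa=\mathbb E[\kappa_X\kappa_YMM^T]$$

are finite. Take $U_r$ and $V_s$ to be their leading eigenvectors. Since $\delta\le\|MU_\perp\|_F^2+\|V_\perp^TM\|_F^2$, Theorem 1 gives

$$\mathcal E\le\frac12\Big(\sum_{i>r}\lambda_i(H_X^\kappa)+\sum_{j>s}\lambda_j(H_Y^\kappa)\Big),$$

with eigenvalues in decreasing order. For constant weights these are the subspaces of BMZ. In Proposition 1, the subspaces do not depend on the unknown constant $c$.

## 3 Information theory and proofs of Theorems 1 and 2

We first split the error into one conditional mutual information per parameter coordinate. Define

$$(R_i,Q_i)=\begin{cases}\big((X^{<i},Y_s),\ Y_\perp\big),&i\le r,\\ \big(X^{<i},\ Y\big),&i>r.\end{cases}$$

In both cases $(R_i,Q_i)$ carries the same information as $(X^{<i},Y)$. Since $\pi^*_{X|Y}=\pi_{X_r|Y_s}\pi_{X_\perp|X_r}$, the chain rule gives the following form of an identity of BMZ:

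$$\mathcal E=I(X_r;Y_\perp|Y_s)+I(X_\perp;Y|X_r)=\sum_{i=1}^dI(X^i;Q_i|R_i).\tag{3}$$

Following Baptista et al. (2021), BMZ bound such terms by a log-Sobolev inequality and then a Poincaré inequality. The next proposition replaces the first step.

**Proposition 2** (Information in a fair bit). *Let $\eta$ be uniform on $\{-1,1\}$ and let $Q$ be any random vector. Then*

$$I(\eta;Q)\le\tfrac12\operatorname{Var}\big(\arcsin\mathbb E[\eta|Q]\big).$$

*Proof.* See Appendix A. ∎

We apply it along a sequence of median splits. Repeated bisection goes back to Payne and Weinberger (1960). Decomposing entropy along a filtration is the martingale method of Lu and Yau (1993); see also Chen and Eldan (2022).

We will often differentiate marginal densities. For almost every value of any fixed coordinates, $\pi$ and $\nabla\pi$ are integrable in the remaining ones. Split the remaining ones as $(w,q)$, and let $p(q)=\int_A\pi\,dw$ for a nonempty open set $A$. Then $p\in W^{1,1}$ by Fubini's theorem. It is locally bounded away from zero, because $\pi$ is positive and continuous. Hence, with the fixed coordinates understood,

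$$\nabla\log p(q)=\mathbb E[\nabla_q\log\pi\mid w\in A,\ q].\tag{4}$$

**Proof of Theorem 1.**

*Step 1: fair bits.* Given $R_i$, the distribution function of $X^i$ is continuous and strictly increasing. Cut $\mathbb R$ at its quantiles of orders $l2^{-k}$, $0<l<2^k$. Let $J_{i,k}$ be the resulting interval that contains $X^i$, so that $J_{i,0}=\mathbb R$.

Given $(R_i,J_{i,k})$, the interval $J_{i,k+1}$ takes two values, each with probability $1/2$. The whole sequence, together with $R_i$, determines $X^i$. The chain rule and the continuity of mutual information along increasing $\sigma$-fields turn (3) into

$$\mathcal E=\sum_{i=1}^d\sum_{k\ge0}I(J_{i,k+1};Q_i\mid R_i,J_{i,k}).\tag{5}$$

Let $S_{i,k}=\{x:x^{<i}=X^{<i},\ x^i\in J_{i,k}\}$ and $\mathcal G_{i,k}=\sigma(X^{<i},J_{i,k},Y)$. Set

$$g_j=\partial_{y^j}\log\pi(X,Y),\qquad D^j_{i,k}=\mathbb E[g_j|\mathcal G_{i,k+1}]-\mathbb E[g_j|\mathcal G_{i,k}],\qquad c_{i,k}=\kappa_Y^{S_{i,k}}(Y).$$

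In the lexicographic order on $(i,k)$, the $\sigma$-fields increase and the slabs decrease. So $c_{i,k}$ is nondecreasing, $\mathcal G_{i,k}$-measurable, and at most $\kappa_Y(X,Y)$.

*Step 2: one bit.* Condition on $(R_i,J_{i,k})$, and let $\eta=\pm1$ indicate which half is $J_{i,k+1}$. Let $p_\pm$ be the density of $Q_i$ given $\eta=\pm1$. Define

$$\mu(q)=\mathbb E[\eta|Q_i=q]=\tanh\Big(\tfrac12\log\frac{p_+(q)}{p_-(q)}\Big),\qquad\theta=\arcsin\mu .$$

By (4), $N_\pm=\nabla\log p_\pm$ is the conditional mean of $\nabla_q\log\pi$ given $q$ and $\eta=\pm1$. Differentiating $\theta$ gives

$$\|\nabla\theta\|^2=\frac{1-\mu^2}{4}\,\|N_+-N_-\|^2 .$$

The right side is the total variance of a vector that takes the values $N_\pm$ with probabilities $(1\pm\mu)/2$. Therefore

$$\|\nabla\theta(Q_i)\|^2=\sum_{j\in Q_i}\mathbb E[(D^j_{i,k})^2|\mathcal G_{i,k}],$$

where $j\in Q_i$ means that $Y^j$ is a coordinate of $Q_i$. Since $g_j\in L^2$, the bounded function $\theta$ lies in $W^{1,2}_{\rm loc}$ for almost every conditioning. Proposition 2 and condition (b) now give

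$$I(J_{i,k+1};Q_i\mid R_i,J_{i,k})\le\frac12\sum_{j\in Q_i}\mathbb E[c_{i,k}(D^j_{i,k})^2].\tag{6}$$

*Step 3: summation.* Fix $j$ and a depth $K$. Let $a$ range in lexicographic order over the pairs $(i,k)$ with $j\in Q_i$ and $k<K$. All $i$ occur if $j>s$, and only $i>r$ occur if $j\le s$. Put

$$\delta_j=\sum_{i:\,j\in Q_i}(\partial_{x^i}g_j)^2,\qquad\text{so that}\quad\sum_j\delta_j=\delta .$$

Write $c_a=\sum_{a'\le a}e_{a'}$, where $e_a\ge0$ is $\mathcal G_a$-measurable. By orthogonality of martingale increments,

$$\sum_a\mathbb E[c_a(D^j_a)^2]=\sum_a\mathbb E\Big[e_a\sum_{a'\ge a}(D^j_{a'})^2\Big]\le\sum_a\mathbb E\big[e_a\operatorname{Var}(g_j|\mathcal G_a)\big].$$

The cut points at level $i$ are functions of $(X^{<i},Y)$. So the law of $X$ given $\mathcal G_a$ is the posterior restricted to $S_a$. Every coordinate that varies on $S_a$ occurs in $\delta_j$. Condition (a) therefore gives $\operatorname{Var}(g_j|\mathcal G_a)\le\mathbb E[\kappa_X\delta_j|\mathcal G_a]$. Since $\sum_ae_a\le\kappa_Y(X,Y)$, we obtain

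$$\sum_a\mathbb E[c_a(D^j_a)^2]\le\mathbb E[\kappa_X\kappa_Y\delta_j].$$

Sum over $j$, let $K\to\infty$, and use (5) and (6). This proves (2).

If $\kappa_Y$ is constant, only the first $e_a$ can be nonzero. Its index is $(1,0)$ or $(r+1,0)$, which proves the last assertion. ∎

Theorem 2 needs two more propositions.

**Proposition 3.** *Under the hypotheses of Theorem 2(ii), condition (b) holds with $\kappa_Y=P(1+P^2L^2)$.*

**Proposition 4.** *Under the hypotheses of Theorem 2(iii),*

$$I(X_\perp;Y|X_r)\le(5+\log N)\,P^2\operatorname{Trace}(U_\perp^TH_XU_\perp).$$

*Proofs.* See Appendix A. ∎

**Proof of Theorem 2.**

(i) The law of $Q_i$ given $R_i$ is a marginal of a section, so its log-Sobolev constant is at most $C$. Apply this to the square root of $\pi(q|X^i,R_i)/\pi(q|R_i)$. By (4),

$$I(X^i;Q_i|R_i)\le\frac C2\sum_{j\in Q_i}\mathbb E\big(\mathbb E[g_j|X^{\le i},Y]-\mathbb E[g_j|X^{<i},Y]\big)^2 .$$

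For fixed $j$, these squared increments sum over $i$ to $\mathbb E\operatorname{Var}(g_j|Y)$ if $j>s$, and to $\mathbb E\operatorname{Var}(g_j|X_r,Y)$ if $j\le s$. In both cases the sum is at most $P\,\mathbb E\delta_j$. Now use (3).

(ii) The laws of $X|Y$ and $X_\perp|(X_r,Y)$ are sections. Apply Theorem 1 with $\kappa_X=P$ and the constant $\kappa_Y$ of Proposition 3.

(iii) By (3), $\mathcal E\le I(X_\perp;Y|X_r)+I(X;Y_\perp|Y_s)$. The hypotheses are symmetric in $X$ and $Y$, so Proposition 4 bounds both terms. ∎

## 4 Gaussian error models

### 4.1 Sharpness in the linear–Gaussian setting

Let $Y=GX+\varepsilon$, with $X$ and $\varepsilon$ independent and standard normal. Let $U,V$ contain the singular vectors of $G$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Put $t=\min\{r,s\}$ and assume $\sigma_{t+1}>0$.

We may take $\kappa_X=1$. Indeed, the laws of $X$, of $X|Y_s$ and of $X|Y$ have precision at least the identity. By the Brascamp–Lieb inequality, their restrictions to slabs have Poincaré constant at most one.

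Each law in (b) is an affine image of such a restriction, under a map of norm at most $\sigma_{t+1}$, plus independent standard normal noise. So we may take $\kappa_Y=1+\sigma_{t+1}^2$. With the exact error computed by BMZ, Theorem 1 becomes

$$\mathcal E=\frac12\sum_{l>t}\log(1+\sigma_l^2)\ \le\ \frac{1+\sigma_{t+1}^2}{2}\sum_{l>t}\sigma_l^2 .$$

The ratio of the two sides tends to one as $\sigma_{t+1}\to0$, whatever the value of $\sigma_1$. Hence the constant $1/2$ in (2) is optimal. In contrast, (1) exceeds the error by a factor of at least $2\overline C^{\,2}\ge2(1+\sigma_1^2)^2$.

We also have $P\le C\le(1+\sigma_1)^2$ and $L\le\sigma_1$. Letting $\sigma_1\to0$ shows that $1/2$ is optimal in Theorem 2(i) and (ii).

### 4.2 Parameter-dependent noise

Our hypotheses involve the posterior, whereas those of Chen et al. (2024) involve only the prior. Their bound fails once the noise covariance may depend on $x$, even slightly.

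**Proposition 5.** *There is $c_0>0$ with the following property. For every $\rho>1$ there is a model with $d=r=1$, $m=3$ and $s=2$ such that:*

- *the prior is standard normal;*
- *each law $Y|X=x$ is Gaussian, with covariance eigenvalues in $[(1-1/\rho)^2,(1+1/\rho)^2]$;*
- *$B=\mathbb E\delta=\rho^{-2}$, but $\mathcal E\ge c_0$.*

*Proof.* See Appendix A. ∎

So $\overline C^{\,2}$ in (1) cannot be replaced by a constant that depends only on upper bounds for the subspace log-Sobolev constants of the prior and of the laws $Y|X=x$.

## 5 Discussion

Mixed derivatives of the log-likelihood control the KL error of joint dimension reduction under Poincaré inequalities alone. With weights, this extends the method of BMZ to heavy-tailed models. For additive Gaussian noise, the bound of Chen et al. (2024) remains preferable, since its hypothesis is easier to check. Two questions are left open.

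**Sections alone.** We have not determined whether $\mathcal E\le cP^2B$ holds with a universal constant $c$. Theorem 2 gives this up to a factor depending on $PL$, or on $\log N$.

**Explicit weights.** The constant in Proposition 1 depends on the dimension. Explicit weights for strongly coupled models would turn (2) into a numerical certificate for them.

## Appendix A: Proofs of propositions

**Proof of Proposition 1.** We use two published results.

- Borell (1975): a probability density proportional to $\Phi^{-\beta}$ on a convex set of dimension at most $n<\beta$ defines a $\gamma$-concave measure, with $\gamma=-1/(\beta-n)$. Linear images remain $\gamma$-concave.
- Bobkov and Ledoux (2009): a $\gamma$-concave probability measure with $-\infty<\gamma\le0$ satisfies the Poincaré inequality with weight $c_\gamma(m_0^2+\|z\|^2)$. Here $m_0=\exp\mathbb E\log\|Z\|$, and $c_\gamma$ depends only on $\gamma$.

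Put $n=d+m$. The factor $e^{-\Psi}$ changes every conditional and marginal density by a ratio that is uniformly bounded above and below. This changes the weights only by a constant factor, so assume $\Psi=0$. Integrability of $\Phi^{-\beta}$ makes the convex sublevel sets of $\Phi$ bounded. Convexity then gives $\|z\|\le c_1\Phi(z)$ for all $z$.

Each law in Definition 2 is a coordinate projection of a law $\nu\propto\Phi^{-\beta}$ on a convex set $A\subset\mathbb R^n$. Fix $z_0\in A$ and put $\Phi_0=\Phi(z_0)$. The homothety with center $z_0$ and ratio $2^{-j-1}$ maps $A\cap\{\Phi\le2^{j+1}\Phi_0\}$ into $A\cap\{\Phi\le2\Phi_0\}$. Comparing volumes and densities gives

$$\nu(2^j\Phi_0<\Phi\le2^{j+1}\Phi_0)\le2^{(j+1)n-(j-1)\beta},\qquad j\ge0 .$$

Since $\beta>n$, summation gives $\int\log\Phi\,d\nu\le\log\Phi_0+c_2(n,\beta)$. Hence the projected law has $m_0\le c_1e^{c_2}\inf_A\Phi$.

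At the projection of any $z\in A$, the Bobkov–Ledoux weight is therefore at most $c\,\Phi(z)^2$, with $c$ independent of $A$. This gives both (a) and (b). ∎

**Proof of Proposition 2.** Let $\mu=\mathbb E[\eta|Q]$ and $\theta=\arcsin\mu$. Then $\mathbb E\mu=0$ and $I(\eta;Q)=\mathbb E\,k(\mu)$, where

$$k(u)=\frac{(1+u)\log(1+u)+(1-u)\log(1-u)}2=\sum_{l\ge1}\frac{u^{2l}}{2l(2l-1)} .$$

On $[-1,1]$ we also have

$$u\arcsin u=\sum_{l\ge1}\frac{a_lu^{2l}}{2l-1},\qquad a_l=4^{1-l}\binom{2l-2}{l-1}.$$

Here $a_1=1$. Also $a_l\ge1/(2l-1)$, because $a_l$ is the largest of $2l-1$ binomial probabilities. Comparing coefficients gives $k(u)\le u\arcsin u-u^2/2$. Since $\mathbb E\mu=0$,

$$I(\eta;Q)\le\mathbb E\big[\mu(\theta-\mathbb E\theta)-\mu^2/2\big]\le\tfrac12\,\mathbb E(\theta-\mathbb E\theta)^2 .\qquad∎$$

**Proof of Proposition 3.** This is a two-scale argument in the style of Otto and Reznikoff (2007). Condition throughout on $R_i$, and write $T=X^i$. Let $f=f(Q_i)$ be a bounded test function with $\mathbb E[\|\nabla f\|^2|T\in J]<\infty$. Put $\bar f(t)=\mathbb E[f|T=t]$.

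By the argument for (4), $\bar f$ has a locally absolutely continuous version, with

$$\bar f'(t)=\operatorname{Cov}(f,\partial_{x^i}\log\pi\mid T=t).$$

Conditioning on $T=t$ gives a section, on which $\partial_{x^i}\log\pi$ is $L$-Lipschitz. The Cauchy–Schwarz and Poincaré inequalities give

$$\bar f'(t)^2\le P^2L^2\,\mathbb E[\|\nabla f\|^2|T=t].$$

The law of $T$ is a marginal of a section, so its Poincaré constant is at most $P$. Let $\tilde f$ agree with $\bar f$ on $J$ and be extended continuously by constants outside $J$. Then

$$\mathbb E[(\bar f(T)-\mathbb E\tilde f(T))^2\mathbf 1_{T\in J}]\le\operatorname{Var}\tilde f(T)\le P\,\mathbb E[\bar f'(T)^2\mathbf 1_{T\in J}].$$

Thus $\operatorname{Var}(\bar f(T)|T\in J)\le P^3L^2\,\mathbb E[\|\nabla f\|^2|T\in J]$. We also have $\operatorname{Var}(f|T)\le P\,\mathbb E[\|\nabla f\|^2|T]$. The law of total variance finishes the proof. ∎

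**Proof of Proposition 4.** Condition throughout on $X_r=x_r$. Put $I=I(X_\perp;Y)$ and $\tau=P^2\,\mathbb E\|MU_\perp\|_F^2$. It suffices to prove $I\le(5+\log N)\tau$ when $\tau<\infty$.

We bound Hellinger distances by the Poincaré inequality, as Cui and Tong (2022) do. We then pass to KL divergences. For large $\tau$ this uses a moment bound, in the spirit of Wong and Shen (1995).

*Hellinger bounds.* Define

$$\lambda=\frac{\pi(y|x_\perp)}{\pi(y)},\qquad\lambda_i=\frac{\pi(y|x^{\le i})}{\pi(y|x^{<i})}=\frac{\pi(x^i|x^{<i},y)}{\pi(x^i|x^{<i})}\quad(i>r).$$

By (4), $\nabla_y\log\lambda$ is $\nabla_y\log\pi$ centered given $Y$. Likewise $\nabla_{x_\perp}\log\lambda$ is $\nabla_{x_\perp}\log\pi$ centered given $X_\perp$. The Poincaré inequalities for these two sections give

$$\mathbb E\|\nabla_y\log\lambda\|^2\le\tau/P,\qquad\mathbb E\|\nabla_{x_\perp}\log\lambda\|^2\le\tau/P.\tag{7}$$

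Let $h=\mathbb E(1-\lambda^{-1/2})^2$ and $H=\sum_{i>r}\mathbb E(1-\lambda_i^{-1/2})^2$. Any $f\ge0$ with second moment one satisfies $\mathbb E(f-1)^2\le2\operatorname{Var}f$. Apply this and the Poincaré inequality to $\sqrt\lambda$ under $\pi(y)$, and to $\sqrt{\lambda_i}$ under $\pi(y|x^{<i})$. Averaging over $x$ gives

$$h\le\frac P2\,\mathbb E\|\nabla_y\log\lambda\|^2,\qquad H\le\frac P2\sum_{i>r}\mathbb E\|\nabla_y\log\lambda_i\|^2 .$$

The vectors $\nabla_y\log\lambda_i$ are martingale increments with sum $\nabla_y\log\lambda$. So the two right sides are equal, and $h,H\le\tau/2$ by (7).

Appendix B proves the elementary inequality

$$\log u-1+u^{-1}\le(1-u^{-1/2})^2(2+\log_+u),\qquad u>0.\tag{8}$$

Note that $\mathbb E\lambda^{-1}=\mathbb E\lambda_i^{-1}=1$ and $I=\mathbb E\log\lambda=\sum_i\mathbb E\log\lambda_i$.

*The case $\tau\le1/4$.* Let $f=\log_+(\lambda/4)$ and $p=\mathbb P(\lambda>4)$. Then $p\le4h\le2\tau\le1/2$. The joint law of $(X_\perp,Y)$ is a section, so (7) gives $\operatorname{Var}f\le2\tau$.

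By Cauchy–Schwarz, $(\mathbb Ef)^2\le p\,\mathbb Ef^2$. Hence $(\mathbb Ef)^2\le\frac p{1-p}\operatorname{Var}f\le8\tau^2$. Now (8) gives

$$I\le(2+\log4)h+\mathbb Ef\le(1+\log2+\sqrt8)\,\tau\le5\tau .$$

*The case $\tau>1/4$.* The density $p_i=\pi(\cdot|x^{<i})$ of $X^i$ has some mean $a$, and variance at most $P$. Cauchy–Schwarz with the weight $1+(t-a)^2/P$ gives $\int\sqrt{p_i}\,dt\le2.51P^{1/4}$.

The density $\pi(x^i|x^{<i},y)$ is a mixture of densities bounded by $b$. Therefore $\mathbb E\sqrt{\lambda_i}\le2.51\sqrt b\,P^{1/4}$, and $\sum_i\mathbb E\sqrt{\lambda_i}\le2.51N$.

If $H=0$, then $I=0$. Otherwise, sum (8) over the $\lambda_i$ and apply Jensen's inequality with the weights $(1-\lambda_i^{-1/2})^2/H$:

$$I\le2H+2H\log\Big(\frac1H\sum_i\mathbb E\big[(1-\lambda_i^{-1/2})^2\max\{1,\sqrt{\lambda_i}\}\big]\Big)\le2H\Big(1+\log\Big(1+\frac{2.51N}H\Big)\Big).$$

The last expression increases with $H$. Using $H\le\tau/2$, $\tau>1/4$ and $N\ge1$, we obtain

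$$I\le\tau\big(1+\log(22N)\big)\le(5+\log N)\,\tau .\qquad∎$$

**Proof of Proposition 5.** Let $e(x)=(\cos x,\sin x)$. Take independent standard normal variables $X\in\mathbb R$, $\varepsilon\in\mathbb R^2$ and $\zeta\in\mathbb R$. Set

$$Y_s=\rho\,e(X)+\varepsilon,\qquad Y_\perp=X+\rho^{-1}\langle e'(X),\varepsilon\rangle+\zeta .$$

Given $X$, the noise is the image of $(\varepsilon,\zeta)$ under a matrix within $1/\rho$ of the identity. This gives the covariance bounds.

Since $e\perp e'$, the log-likelihood equals, up to a constant,

$$-\tfrac12\|y_s-\rho e(x)\|^2-\tfrac12\big(y_\perp-x-\rho^{-1}\langle e'(x),y_s\rangle\big)^2 .$$

Its mixed derivative in $x$ and $y_\perp$ is $1-\rho^{-1}\langle e(x),y_s\rangle$. At $(X,Y)$ this equals $-\rho^{-1}\langle e(X),\varepsilon\rangle$. So $B=\mathbb E\delta=\rho^{-2}$.

Because $e(X)$ is a function of $X$, the chain rule gives

$$\mathcal E=I(X;Y_\perp|Y_s)\ge I(X;Y_\perp|Y_s,e(X))=I(X;X+\zeta\mid e(X))=:c_0 .$$

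The last equality holds because knowing $(Y_s,e(X))$ is the same as knowing $(\varepsilon,e(X))$. The number $c_0$ does not depend on $\rho$. It is positive because the law of $X$ given $e(X)$ is not a point mass. ∎

## Appendix B: Additional calculations

**Inequality (8).** Put $u=v^2$ and multiply by $v^2$. For $v\le1$, the right side minus the left is

$$2(v-1)^2-2v^2\log v+v^2-1 .$$

This vanishes at $1$ and has derivative $4(v-1-v\log v)\le0$. For $v\ge1$, the difference is

$$3v^2-4v+1-(4v-2)\log v .$$

This and its derivative vanish at $1$, and its second derivative is $6-4/v-2/v^2\ge0$.

**The constant in Example 2.** We use two known lower bounds on the spectral gap, which is the reciprocal of the Poincaré constant.

- A density $e^{-W}$ on $\mathbb R$ has gap at least $\inf(W'^2/4+W''/2)$. This is the variational bound of Chen and Wang (1997), applied to a test function with derivative $e^{W/2}$.
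- Suppose all one-dimensional conditionals of $e^{-W}$ have gap at least $a$, and the off-diagonal part of $\nabla^2W$ has operator norm at most $a'<a$. Then the gap is at least $a-a'$. This is Helffer's criterion; see Ledoux (2001).

The logistic potential $\phi(t)=2\log\cosh(t/2)$ satisfies $|\phi'|\le1$ and $\phi''=(1-\phi'^2)/2$. The potential of each one-dimensional conditional in Example 2 is a translate of $\phi$ plus a convex $0.1$-Lipschitz function. The first bound therefore gives $a\ge0.9^2/4=0.2025$.

The assumptions on $G$ give $\|G\|\le0.1$. The off-diagonal Hessian thus has norm at most $(\|G\|+\|G\|^2)/2\le0.055$, and so do its principal submatrices. The second bound applies to every section and gives $P\le1/0.1475<7$. With $L=0.055$, we obtain $\frac12P^2(1+P^2L^2)<29$.
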